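# The Least Favorable Fixed-$b$ Distribution and the ERP of HAR Tests Under Nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When autocovariances change over time, the fixed-$b$ limiting distribution of a HAR $t$-statistic depends on an unknown variance profile. We study the worst case over all profiles. Under stationarity, the lowest $m$ Fourier frequencies provide $2m$ degrees of freedom. Under arbitrary nonstationarity, we show that the smallest attainable worst-case tail is exactly Student's with $m$ degrees of freedom, and that triangular periodogram weights attain it. The resulting regression test is asymptotically valid however the second moments of the regressors and errors vary, and it is valid in finite samples for independent heteroskedastic Gaussian errors. For serially correlated Gaussian errors it over-rejects by at most $O((m/T)^2)$, with no smoothness in time. We also classify the standard kernels. The Bartlett and Parzen tests have valid critical values in closed form, whereas the 5% Quadratic Spectral and Daniell tests are not uniformly valid even as $b\to0$.

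**JEL Classification:** C12, C22

**Keywords:** Fixed-$b$, HAR inference, Least favorable distribution, Long-run variance, Nonstationarity.

## 1 Introduction

Heteroskedasticity and autocorrelation robust (HAR) tests studentize an estimator with an estimate of its long-run variance [Newey and West (1987), Andrews (1991)]. Fixed-$b$ theory accounts for the sampling error in that estimate [Kiefer, Vogelsang and Bunzel (2000), Kiefer and Vogelsang (2005)]. Under stationarity it gives pivotal limits and a small error in rejection probability (ERP) [Jansson (2004), Sun, Phillips and Jin (2008)]. Smooth kernels and low-frequency series estimators perform best in this theory: their size distortion and power loss can both be made of order $T^{-2/3}$ [Lazarus, Lewis and Stock (2021)].

Casini (2021) showed that the limits are no longer pivotal when second moments vary over time. He estimated the nuisance functions nonparametrically and obtained an ERP bound slower than $T^{-1/2}$. He left open the problem of finding a critical value that is valid for every value of those functions.

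The main known solution in closed form concerns a different statistic. Ibragimov and Müller (2010) apply Student's test to estimates from disjoint groups, which a theorem of Bakirov and Székely (2006) justifies for arbitrary group variances. Grouping, however, has the bias of a first-order kernel, and the rate $T^{-2/3}$ becomes $T^{-1/2}$ [Lazarus, Lewis and Stock (2021)]. Robustness to nonstationarity has therefore appeared to cost an order of magnitude in accuracy.

We show that it costs one half of the degrees of freedom and nothing in rate. Among all statistics studentized by a quadratic form in the lowest $m$ Fourier frequencies, the smallest worst-case critical value is exactly that of Student's distribution with $m$ degrees of freedom. Triangular weights attain it. The resulting test applies to any linear regression and requires neither simulation nor estimation of a nuisance function. With $m$ of order $T^{2/3}$, its ERP and the relative excess length of its confidence interval are $O(T^{-2/3})$, for Gaussian errors whose autocovariances may change at every date.

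We also determine which of the usual tests survive nonstationarity. The Bartlett and Parzen tests do, with explicit Student critical values. The Quadratic Spectral (QS) test, which is optimal under stationarity, does not. The worst-case tail index of the equal-weighted cosine (EWC) test recommended by Lazarus, Lewis, Stock and Watson (2018) is half of its nominal one.

The positive results follow from one inequality. If a squared self-normalized sum never exceeds the number of nonzero observations, then it obeys Student's tail bound under arbitrary Gaussian heteroskedasticity. The Bakirov–Székely theorem is the case of a diagonal normalizer. Like those authors and Müller and Watson (2022), we start from an integral formula for the rejection probability. We then use an expansion in principal minors that is familiar from determinantal sampling [Mutný, Dereziński and Krause (2020)]. For squared kernels we check the hypothesis with the rank argument behind the Schur product bounds of Vybíral (2020) and Khare (2021).

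In related work, Pötscher and Preinerstorfer (2021) establish the existence of worst-case critical values under heteroskedasticity and compute them numerically. Other responses to nonstationarity include the wild bootstrap [Rho and Shao (2015)], sign changes of groups [Canay, Romano and Shaikh (2017)] and new pivotal statistics for change points [Heinrichs and Mies (2026)]. Casini, Deng and Perron (2021) study the ERP of tests based on consistent variance estimators.

Section 2 describes the model and the tests. Section 3 gives the worst-case results, Section 4 the ERP and Section 5 some numerical implications. Section 6 concludes. All proofs are in the Appendix.

## 2 HAR Tests in a Nonstationary Linear Regression

Let $y_t=x_t'\beta_0+e_t$ for $t=1,\dots,T$, with $x_t\in\mathbb R^p$. We test $H_0:R\beta_0=\theta_0$, where $R$ is a nonzero row vector. All probabilities are computed under $H_0$.

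Write $\tau_\nu$ for a Student variable with $\nu$ degrees of freedom, where $\nu$ need not be an integer. Let $c_\nu$ and $z_\alpha$ be the two-sided level-$\alpha$ Student and normal critical values. For a ratio $t=S/\sqrt W$, the event $|t|>c$ means $S^2>c^2W$.

The asymptotic results use Casini's (2021) conditions, with nondegeneracy made explicit. Here $W_p$ is a standard $p$-dimensional Wiener process.

**Assumption 2.1.** $T^{-1/2}\sum_{t\le Tr}x_te_t\Rightarrow\int_0^r\Sigma(u)\,dW_p(u)$, where $\Sigma$ is bounded, piecewise continuous and nonsingular on a set of positive measure.

**Assumption 2.2.** $T^{-1}\sum_{t\le Tr}x_tx_t'\to\int_0^rQ(u)\,du$ in probability, uniformly in $r$, where $Q$ is bounded, piecewise continuous and positive definite on a set of positive measure.

The finite-sample results use the next condition instead. It allows stochastic volatility and heavy tails.

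**Assumption 2.3.** Given the regressors and a possibly random sequence $\sigma_t\ge0$, the $e_t$ are independent $\mathscr N(0,\sigma_t^2)$.

For a positive semidefinite kernel $K$, the usual statistic is
$$
t_{K,b}=\frac{\sqrt T(R\widehat\beta-\theta_0)}{(R\widehat Q^{-1}\widehat\Omega\widehat Q^{-1}R')^{1/2}},\qquad
\widehat\Omega=\frac1T\sum_{s,t}K\Big(\frac{s-t}{bT}\Big)x_s\widehat e_s\widehat e_tx_t',
$$
where $\widehat\beta$ and $\widehat e_t$ come from OLS and $\widehat Q=T^{-1}\sum x_tx_t'$.

A *variance profile* is a probability measure $\mu$ on $[0,1]$. Under $\mathbb P_\mu$, let $dX$ be Gaussian white noise with $\mathrm{Var}(\int g\,dX)=\int g^2d\mu$. Put
$$
\Lambda_k=\int e^{2\pi iku}dX(u),\qquad
\mathscr G_b=\iint K\Big(\frac{r-s}b\Big)\big(dX(r)-\Lambda_0dr\big)\big(dX(s)-\Lambda_0ds\big),
$$
where $\mathscr G_b$ is read as a squared norm in the reproducing kernel Hilbert space of $K$.

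Suppose that $Q$ is constant and that $K$ is Bartlett or twice continuously differentiable. After integration by parts, Theorems 3.1–3.2 of Casini (2021) give
$$
t_{K,b}\Rightarrow\Lambda_0/\sqrt{\mathscr G_b},\qquad \mu(du)\propto RQ^{-1}\Sigma(u)\Sigma(u)'Q^{-1}R'\,du. \tag{2.1}
$$
Every supremum over $\mu$ below is unchanged if $\mu$ is required to have a smooth positive density (Lemma A.1).

We now define the new test, for which $Q$ need not be constant. Let
$$
f(u)=(1,\cos2\pi u,\sin2\pi u,\dots,\cos2\pi mu,\sin2\pi mu)',\qquad \widetilde x_t=f(t/T)\otimes x_t .
$$
Assuming that the inverse exists, set
$$
v_t=\widetilde x_t'\Big(\sum_s\widetilde x_s\widetilde x_s'\Big)^{-1}(R,0,\dots,0)',\qquad
\widehat\Lambda_k=\sum_tv_ty_te^{2\pi ikt/T}.
$$
Thus $\widetilde\theta=\widehat\Lambda_0$ is the OLS estimate of $R\beta_0$ after trigonometric interactions are added to the regression. The statistic is
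$$
t_{\mathrm F}=\frac{\widetilde\theta-\theta_0}{\widehat s},\qquad
\widehat s^{\,2}=\frac2{m(m+1)}\sum_{k=1}^m(m+1-k)\,|\widehat\Lambda_k|^2. \tag{2.2}
$$
Since $\sum_tv_t\widetilde x_t'=(R,0,\dots,0)$, we have exactly
$$
\widehat\Lambda_k-R\beta_0\mathbf 1\{k=0\}=\sum_tv_te_te^{2\pi ikt/T},\qquad 0\le k\le m. \tag{2.3}
$$

The weights in (2.2) correspond to Fejér's lag window with $b=1/(m+1)$, which is a second-order kernel. When $Q$ is constant and $m$ is fixed, $\widetilde\theta$ is asymptotically equivalent to $R\widehat\beta$. Otherwise the two estimators generally differ.

## 3 Least Favorable Distributions of HAR Tests

Let $\|z\|_0$ count the nonzero coordinates of $z$, and let $S(z)=\sum_jz_j$. For real $k>1$ define
$$
G_k(y)=\mathbb P\Big(\frac{k\tau_{k-1}^2}{\tau_{k-1}^2+k-1}>y\Big).
$$

**Theorem 3.1.** *Let $A$ be a positive semidefinite $N\times N$ matrix and $n>3$ a real number such that*
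$$
S(z)^2\le\min\{\|z\|_0,n\}\;z'Az\qquad\text{for all }z\in\mathbb R^N. \tag{3.1}
$$
*Let $\xi$ have independent centered normal coordinates with arbitrary variances. Then, for $y\ge3$,*
$$
\mathbb P\big(S(\xi)^2>y\,\xi'A\xi\big)\le G_n(y)\le\mathbb P(\chi_1^2>y).
$$

We apply the theorem with $n=\nu+1\ge4$ and $z'Az=(S^2+\nu W)/(\nu+1)$, where $W$ is a nonnegative quadratic form. Taking $y=nc^2/(c^2+\nu)$ gives
$$
\mathbb P(S^2>c^2W)\le\mathbb P(|\tau_\nu|>c)\qquad\text{for }c^2\ge3\nu/(\nu-2). \tag{3.2}
$$
If $\alpha\le0.05$, then $c_\nu$ lies strictly inside this range, because $G_{\nu+1}(3)\ge G_4(3)>0.057$ by Lemma A.3.

**Theorem 3.2.** *Let $m\ge3$ and $\alpha\le0.05$.*

*(i) Under Assumption 2.3, $\mathbb P(|t_{\mathrm F}|>c_m)\le\alpha$ for every $T$ and every design for which $v_t$ is defined.*

*(ii) Under Assumptions 2.1–2.2, $\limsup_T\mathbb P(|t_{\mathrm F}|>c_m)\le\alpha$.*

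Under $H_0$, $t_{\mathrm F}$ is Student's statistic computed from the $m+1$ eigenvalues of the Toeplitz matrix with entries (2.3). These eigenvalues take the place of group estimates. They are not independent, but each observation adds a matrix of rank at most one, which is enough for (3.1).

The next result shows that $c_m$ cannot be improved. Let $\mathscr W_m$ contain all nonnegative quadratic forms in the real and imaginary parts of $\Lambda_1,\dots,\Lambda_m$ that have mean one under the uniform profile $\mu_0$.

**Theorem 3.3.** *(i) For $m\ge3$ and $c^2\ge3m/(m-2)$,*
$$
\min_{W\in\mathscr W_m}\mathbb P_{\mu_0}(\Lambda_0^2>c^2W)=\mathbb P(|\tau_{2m}|>c),
$$
$$
\min_{W\in\mathscr W_m}\sup_\mu\mathbb P_\mu(\Lambda_0^2>c^2W)=\mathbb P(|\tau_m|>c).
$$
*The weights in (2.2) attain the second minimum. For these weights, equal masses at $m+1$ points spaced $1/(m+1)$ apart are least favorable.*

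*(ii) Let $W=\nu^{-1}\sum_{k=1}^\nu(\sqrt2\int\cos(\pi ku)\,dX)^2$ be the EWC estimator, with $\nu\ge6$. Then $\sup_\mu\mathbb P_\mu(\Lambda_0^2>c^2W)\asymp c^{-\lfloor\nu/2\rfloor}$ as $c\to\infty$.*

Under stationarity the EWC statistic has the law of $\tau_\nu$, whose tail is of order $c^{-\nu}$. We turn next to the unmodified kernel statistic.

**Theorem 3.4.** *Let $K$ be the Bartlett kernel, with $\gamma=1$, or the Parzen kernel, with $\gamma=3/4$. Let $\alpha\le0.05$ and $\rho=\gamma b(1+b)\le1/4$, and put*
$$
c^*=\frac{c_{1/\rho-1}}{\sqrt{1-\rho}}.
$$
*(i) If $x_t=1$, Assumption 2.3 holds and $bT$ is an even integer, then $\mathbb P(|t_{K,b}|>c^*)\le\alpha$.*

*(ii) Under Assumptions 2.1–2.2 with $Q$ constant, $\limsup_T\mathbb P(|t_{K,b}|>c^*)\le\alpha$.*

The stationary fixed-$b$ critical values approach $z_\alpha$ as $b\to0$. One might expect them to become valid uniformly in $\mu$. This depends on the kernel.

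**Theorem 3.5.** *Let $K$ be continuous and positive semidefinite, with $K(0)=1$ and $K(u)\to0$ as $|u|\to\infty$. Let $c(b)\to z_\alpha$ as $b\to0$, and put $\alpha_b=\sup_\mu\mathbb P_\mu(\Lambda_0^2>c(b)^2\mathscr G_b)$.*

*(i) If $z_\alpha^2>3$ and*
$$
\Big(\sum_{j=1}^Nz_j\Big)^2\le N\sum_{i,j=1}^Nz_iz_jK(u_i-u_j)\qquad\text{for all }N,\ z,\ u, \tag{3.3}
$$
*then $\alpha_b\to\alpha$. Condition (3.3) holds for the Bartlett and Parzen kernels and for every square of a positive semidefinite kernel, including the Gaussian kernel.*

*(ii) If some points $u_1,\dots,u_r$ satisfy*
$$
(z_\alpha^2+1)\sum_{i,j}K(u_i-u_j)^2>2(z_\alpha^2-1)\sum_{i,j}K(u_i-u_j), \tag{3.4}
$$
*then $\liminf_{b\to0}\alpha_b>\alpha$. This is the case for the QS kernel when $\alpha\ge0.024$, and for the Daniell kernel at every level.*

With $r=2$, part (ii) shows that any kernel taking a negative value fails at some level with $z_\alpha^2>3$. Hinrichs and Vybíral (2011) conjectured that every nonnegative positive semidefinite kernel satisfies (3.3). We do not use this conjecture. If it is true, uniform validity at all levels with $z_\alpha^2>3$ is equivalent to $K\ge0$.

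## 4 Error in Rejection Probability with Gaussian Errors

We now allow serial correlation in finite samples. Condition on the regressors and put $V_t=Tv_te_t$. In the location model with $R=1$, this is just $e_t$.

**Assumption 4.1.** $\{V_t\}$ is centered Gaussian with covariance matrix $\Upsilon$. For constants $C_1,C_2>0$ and every interval $I\subset\{1,\dots,T\}$,
$$
\max_t\sum_s(1+|s-t|^2)|\Upsilon_{st}|\le C_1,\qquad \mathrm{Var}\Big(\sum_{t\in I}V_t\Big)\ge C_2|I|-C_1 .
$$

The first condition is the one in Casini (2021), together with bounded variances. The second excludes long stretches with negligible long-run variance.

**Theorem 4.1.** *Let Assumption 4.1 hold, $m\ge3$ and $\alpha\le0.05$. There is a constant $C$, depending only on $C_1$, $C_2$ and $\alpha$, such that*
$$
-C\Big(\frac1m+\frac{m^2}{T^2}\Big)\le\mathbb P(|t_{\mathrm F}|>c_m)-\alpha\le C\,\frac{m^2}{T^2}.
$$
*If $m/T\le1/C$, the expected length of $\widetilde\theta\pm c_m\widehat s$ is at most $1+C(m^{-1}+m^2/T^2)$ times the length of the infeasible interval $\widetilde\theta\pm z_\alpha\mathrm{Var}(\widetilde\theta)^{1/2}$.*

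Comments:

1. For $m\asymp T^{2/3}$, the ERP and the relative excess length are $O(T^{-2/3})$. This is the order of the errors of the QS and EWC tests under stationarity.

2. The matrix $\Upsilon$ need not be locally stationary, and $t_{\mathrm F}$ need not have a limiting distribution.

3. For fixed $m$, over-rejection is $O(T^{-2})$. This is a one-sided statement, since the test is conservative away from the least favorable profiles.

## 5 Numerical Implications of the Theory

The following figures come from Student's distribution and involve no simulation.

At seven equally spaced masses, the equal-weighted periodogram statistic with $m=6$ has the law of $\tau_6$. The usual 5% test, which uses $c_{12}$, then rejects with probability 7.2%. At equal masses on the points $(j-\frac12)/7$, the EWC statistic with $\nu=13$ has the law of $\sqrt{13/12}\,\tau_6$. Its usual 5% test rejects with probability 8.3%.

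The critical value $c^*$ is nearly the smallest valid one when $b$ is small. To see this, let $N=1/b-1$ be an integer and put equal masses at $b,2b,\dots,Nb$, with corresponding increments $\xi_j$. Because $\iint K((r-s)/b)\,dr\,ds\le\gamma b$, we have $\mathscr G_b\le\sum\xi_j^2-\gamma bS(\xi)^2$. Any valid $c$ must therefore satisfy
$$
c^{-2}\le N^{-1}+(1-N^{-1})c_{N-1}^{-2}-\gamma b .
$$
Together with Theorem 3.4, this places the smallest valid 5% critical value in the following ranges, which widen as $b$ increases.

| Kernel | $b=0.05$ | $b=0.10$ |
|---|---|---|
| Bartlett | 2.14 to 2.16 | 2.36 to 2.44 |
| Parzen | 2.08 to 2.11 | 2.21 to 2.30 |

## 6 Conclusions

Fixed-$b$ inference on a scalar parameter does not require a pivotal limit or an estimate of the variance profile. With triangular periodogram weights, the least favorable distribution at levels up to 5% is Student's, with half of the degrees of freedom available under stationarity. No other weighting of the same frequencies does better, and the test keeps the accuracy of a second-order kernel. Among the standard kernels, Bartlett and Parzen are uniformly valid for small $b$, while QS and Daniell are not. We have not treated joint $F$-tests or quantified the excess size of the last two kernels, which may be small.

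## Appendix: Mathematical Proofs

### A.1 Preliminary Lemmas

**Lemma A.1.** *Let $\phi$ be a continuous map from $[0,1]$ into a separable Hilbert space, and let $O$ be open. The supremum of $\mathbb P_\mu(\int\phi\,dX\in O)$ is the same over all profiles, over finitely supported profiles, and over profiles with a smooth positive density.*

*Proof.* If $U_\mu$ is the quantile function of $\mu$, then $\int\phi\,dX$ has the law of $\int_0^1\phi(U_\mu(v))\,dW_1(v)$. Weak convergence of profiles gives almost everywhere convergence of the quantile functions, and hence mean square convergence of these integrals. The probability is therefore lower semicontinuous in $\mu$. Both subclasses are weakly dense. $\square$

We use Craig's (1991) formula for a standard normal $Z_0$:
$$
\mathbb P(Z_0^2>w)=\frac1\pi\int_1^\infty\frac{e^{-uw/2}}{u\sqrt{u-1}}\,du,\qquad w\ge0. \tag{A.1}
$$

**Lemma A.2.** *Let $Z$ be a standard normal vector, $H$ a positive semidefinite matrix, $\sigma$ a vector and $y>0$. Put $L(s)=\log\det(I+sH)$ and $F(s)=s\sigma'(I+sH)^{-1}\sigma$. Then*
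$$
\mathbb P\big((\sigma'Z)^2>yZ'HZ\big)=\frac1\pi\int_{\{s>0:\,F(s)>y\}}\frac{e^{-L(s)/2}}{\sqrt{F(s)/y-1}}\,\frac{ds}s. \tag{A.2}
$$

*Proof.* The matrix $D=\sigma\sigma'-yH$ has at most one positive eigenvalue, and
$$
-\det(I-sD/y)=e^{L(s)}(F(s)/y-1).
$$
If there is no positive eigenvalue, both sides of (A.2) vanish. Otherwise write the eigenvalues as $\lambda_0>0$ and $-\lambda_j\le0$. By (A.1), the probability is
$$
\frac1\pi\int_1^\infty\Big[(u-1)\prod_{j\ge1}(1+u\lambda_j/\lambda_0)\Big]^{-1/2}\frac{du}u .
$$
The bracket equals $-\det(I-uD/\lambda_0)$. Substitute $s=uy/\lambda_0$. $\square$

**Lemma A.3.** *For $y\ge3$, $G_k(y)$ is nondecreasing in real $k>y$ and tends to $\mathbb P(\chi_1^2>y)$.*

*Proof.* The limit is immediate. For monotonicity, note that $G_k(y)=\mathbb P(Y^2>y)$, where $Y$ has density $f_k(x)\propto(1-x^2/k)_+^{(k-3)/2}$. With $\zeta=\log\{(k-3)/(k-x^2)\}$,
$$
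\partial_k\log f_k=\text{const}+\tfrac12(e^\zeta-\zeta)=\text{const}+\tfrac12\cosh\zeta+\tfrac12(\sinh\zeta-\zeta).
$$
For $k>3$ the density vanishes at the endpoints and this score is integrable. Hence $\partial_kG_k(y)$ is the covariance of the score with $\mathbf 1\{Y^2>y\}$.

The term $\sinh\zeta-\zeta$ is increasing in $x^2$, so its covariance is nonnegative. For the other term, differentiation gives
$$
\frac d{dx}\big[x(x^2-3)f_k\big]=\Big[6-\frac{k(x^2-3)^2}{k-x^2}\Big]f_k=\big[6-2k(k-3)(\cosh\zeta-1)\big]f_k .
$$
Integrating over the whole support and then over $\{x^2>y\}$ yields
$$
\mathrm{Cov}\big(\cosh\zeta,\mathbf 1\{Y^2>y\}\big)=\frac{\sqrt y\,(y-3)f_k(\sqrt y)}{k(k-3)}\ge0.\qquad\square
$$

### A.2 Proof of Theorem 3.1

Write $\xi_j=\sigma_jZ_j$ and apply Lemma A.2 with $H_{ij}=\sigma_iA_{ij}\sigma_j$. We may assume that the probability $P$ in question is positive.

*Step 1: $F(s)\le sL'(s)$.* For an index set $J$, let $A_J$ be the principal submatrix and $\sigma_J^2=\prod_{j\in J}\sigma_j^2$. Since $\mathbf 1\mathbf 1'$ has rank one,
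$$
\det(A_J-x\mathbf 1\mathbf 1')=\det A_J-xa_J
$$
for some number $a_J$. We set $\det A_\emptyset=1$ and $a_\emptyset=0$. By (3.1), $A_J-\mathbf 1\mathbf 1'/|J|$ is positive semidefinite for $J\ne\emptyset$. Hence $a_J\le|J|\det A_J$.

Expanding $\det(I+sH-xs\sigma\sigma')$ in principal minors gives
$$
e^{L(s)}(1-xF(s))=\sum_Js^{|J|}\sigma_J^2(\det A_J-xa_J).
$$
Comparing coefficients of $x$, we obtain
$$
e^LF=\sum_Js^{|J|}\sigma_J^2a_J\le\sum_J|J|\,s^{|J|}\sigma_J^2\det A_J=e^LsL' .
$$

*Step 2: change of variable.* By (3.1), $nH-\sigma\sigma'$ is positive semidefinite, so $\sigma$ lies in the range of $H$. Let $\kappa_i>0$ be the nonzero eigenvalues of $H$, with orthonormal eigenvectors $\phi_i$. Put
$$
n_i=(\sigma'\phi_i)^2/\kappa_i,\qquad q_i=s\kappa_i/(1+s\kappa_i).
$$
Then $\sum n_i\le n$ and $F=\sum n_iq_i$. Define
$$
l(s)=\int_0^sF(u)\frac{du}u=-\sum_in_i\log(1-q_i).
$$
Step 1 gives $l\le L$. The function $l$ increases from $0$ to $\infty$, so we may regard $F$ as an increasing function of $l$.

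Let $l_0$ be the point at which $F=y$, and let $\psi(x)=\sqrt y/(x\sqrt{x-y})$ for $x>y$. From (A.2),
$$
P\le\frac1\pi\int_{l_0}^\infty e^{-l/2}\psi(F)\,dl. \tag{A.3}
$$

*Step 3: comparison with equal variances.* Let $F_k(l)=k(1-e^{-l/k})$. For fixed $l>0$ we have $\partial_kF_k>0$, and $F_k(l)$ runs from $0$ to $l$ as $k$ runs over $(0,\infty)$. Since $0<F<l$, there is a unique smooth function $k(l)$ with $F=F_{k(l)}(l)$.

We claim that $k(l)$ is nondecreasing and at most $n$. Put
$$
q=1-e^{-l/k(l)},\qquad \bar q=\sum n_iq_i^2/F,\qquad \eta(x)=-\log(1-x)/x .
$$
The function $\eta$ is strictly increasing and convex on $(0,1)$. By Jensen's inequality,
$$
\eta(q)=\frac lF=\sum_i\frac{n_iq_i}F\,\eta(q_i)\ge\eta(\bar q),
$$
so $q\ge\bar q$. It follows that
$$
\frac{dF}{dl}=1-\bar q\ge1-q=(\partial_lF_k)(l)\big|_{k=k(l)} .
$$
Differentiating $F=F_{k(l)}(l)$ now gives $k'(l)\ge0$. Moreover, by the Cauchy–Schwarz inequality, $k(l)=F/q\le F/\bar q\le\sum n_i\le n$. This proves the claim.

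Fix $k=k(l_0)$, so that $y<k\le n$. For $l\ge l_0$ we have $F\ge F_k(l)$. Since $\psi$ is decreasing, we may replace $F$ by $F_k$ in (A.3). Put $w=y/(k-y)$ and substitute $l=k\log(1+wu)$. Then $dl=F_k\,du/u$ and $F_k/y-1=(u-1)/(1+wu)$. Using (A.1),
$$
P\le\frac1\pi\int_1^\infty\frac{(1+wu)^{-(k-1)/2}}{u\sqrt{u-1}}\,du=\mathbb P(Z_0^2>w\chi^2_{k-1})=G_k(y).
$$
Lemma A.3 completes the proof. $\square$

### A.3 Proof of Theorem 3.2

For matrices, $\|\cdot\|$ is the Frobenius norm.

**Lemma A.4.** *Let $n\ge4$ be an integer and $M=\sum_j\xi_ja_ja_j^*$, where $a_j\in\mathbb C^n$ and the $\xi_j$ are independent centered normal. Then (3.2) holds with*
$$
\nu=n-1,\qquad S=\operatorname{tr}M,\qquad W=\big(n\|M\|^2-S^2\big)/(n-1).
$$
*The same is true for $M=\int a(u)a(u)^*dX(u)$ with $a$ continuous, under every profile.*

*Proof.* Absorbing norms into the variances, assume $\|a_j\|=1$. The Hermitian matrix $M(z)=\sum z_ja_ja_j^*$ has trace $S(z)$ and rank at most $\min\{\|z\|_0,n\}$. The Cauchy–Schwarz inequality for its eigenvalues gives (3.1) with $z'Az=\|M(z)\|^2$. The last assertion follows from Lemma A.1. $\square$

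(i) Take $n=m+1$, $\xi_t=v_te_t$ and $a_t=a(t/T)$, where
$$
a(u)=n^{-1/2}(1,e^{2\pi iu},\dots,e^{2\pi imu})'.
$$
By (2.3), $\operatorname{tr}M=\widetilde\theta-\theta_0$ and
$$
n\|M\|^2=(\widetilde\theta-\theta_0)^2+\frac2n\sum_{k=1}^m(n-k)|\widehat\Lambda_k|^2=(\widetilde\theta-\theta_0)^2+m\widehat s^{\,2}.
$$
So $W=\widehat s^{\,2}$. Apply Lemma A.4 conditionally on the regressors and the $\sigma_t$.

(ii) Summation by parts gives, in probability,
$$
T^{-1}\sum\widetilde x_t\widetilde x_t'\to\widetilde Q=\int f(u)f(u)'\otimes Q(u)\,du .
$$
This matrix is nonsingular, because a nonzero trigonometric polynomial has finitely many zeros in $[0,1]$. Put $g(u)=(f(u)'\otimes I_p)\widetilde Q^{-1}(R,0,\dots,0)'$.

By summation by parts again, the variables in (2.3), multiplied by $\sqrt T$, converge jointly to $\int e^{2\pi iku}g(u)'\Sigma(u)\,dW_p(u)$. Up to a positive scale factor, these are the $\Lambda_k$ under the profile proportional to $\|\Sigma(u)'g(u)\|^2du$.

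Let $W$ be (2.2) evaluated at the $\Lambda_k$, and take $c<c_m$ in the range of (3.2). Since $\Lambda_0\ne0$ almost surely, the portmanteau theorem and Lemma A.4 give
$$
\limsup_T\mathbb P(|t_{\mathrm F}|>c_m)\le\mathbb P_\mu(\Lambda_0^2>c^2W)\le\mathbb P(|\tau_m|>c).
$$
Let $c\uparrow c_m$. $\square$

### A.4 Proof of Theorem 3.3

(i) Suppose that $W=\sum_{j=1}^d\lambda_jZ_j^2$ is independent of $Z_0$, with $\lambda_j\ge0$ and $\sum\lambda_j\le1$. Then $\prod(1+uc^2\lambda_j)\le(1+uc^2/d)^d$, so (A.1) gives
$$
\mathbb P(Z_0^2>c^2W)\ge\mathbb P(|\tau_d|>c). \tag{A.4}
$$
Under $\mu_0$ this applies with $d=2m$, and equal weights give equality.

For $s\in[0,1)$, let $\mu^{(s)}$ be uniform on $\{(j+s)/(m+1):0\le j\le m\}$. These profiles average to $\mu_0$, and $\mathbb E_\mu W$ is linear in $\mu$. Hence $\mathbb E_{\mu^{(s)}}W\le1$ for some $s$.

Under this profile, $\Lambda_0$ is a sum of $m+1$ i.i.d. normal variables, and $\Lambda_1,\dots,\Lambda_m$ depend only on their deviations from the mean. So (A.4) applies with $d=m$. For the weights in (2.2), $\mathbb E_\mu W=1$ for all $\mu$, and Lemma A.4 gives the matching upper bound.

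(ii) Put $n=\lfloor\nu/2\rfloor+1$. Constants here depend only on $\nu$.

For the lower bound, place equal masses at $u_j=(j-\frac12)/n$ for $1\le j\le n$. Then $\sum_j\cos(\pi ku_j)=0$ for $1\le k\le2n-1$, a range that includes all $k\le\nu$. Thus $W\le C\sum(\xi_j-\bar\xi)^2$, and the probability is at least $\mathbb P(|\tau_{n-1}|>C'c)$.

For the upper bound, take $a(u)=(1,\sqrt2\cos\pi u,\dots,\sqrt2\cos(n-1)\pi u)'$. The entries of $a(u)a(u)'-I$ are linear combinations of $\cos\pi ku$ with $1\le k\le2n-2\le\nu$. Hence $M=\int aa'\,dX$ satisfies $\|M-\Lambda_0I\|^2\le CW$.

It follows that $\|M\|^2-(\operatorname{tr}M)^2/n\le CW$. Also $|\operatorname{tr}M|\ge n|\Lambda_0|/2$ on $\{\Lambda_0^2>c^2W\}$ when $c$ is large. By Lemma A.4, this event has probability at most $\mathbb P(|\tau_{n-1}|>c/C')$. Both bounds are of order $c^{-(n-1)}$. $\square$

### A.5 Proof of Theorem 3.4

Let $B$ be the uniform density on $[-b/2,b/2)$ for the Bartlett kernel, and the symmetric triangular density on that interval for the Parzen kernel. In both cases
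$$
K\Big(\frac{u-v}b\Big)=\gamma b\int B(x-u)B(x-v)\,dx. \tag{A.5}
$$

**Lemma A.5.** *Let $u_1<\dots<u_N$ and $B_j=B(\cdot-u_j)$. There is a function $h\ge0$, vanishing outside the supports of the $B_j$, such that $\int hB_j=1$ for all $j$ and $\int h^2\le\gamma bN$.*

*Proof.* For the Bartlett kernel, take the indicator of the union of the supports.

For the Parzen kernel, rescale so that $b=2$ and $B(x)=(1-|x|)_+$. We need $\int h^2\le3N/2$. Call $u_j$ *isolated* if every other point is at distance at least 1, and let $\mathcal I$ index the isolated points. Let $U$ be the union of the intervals $[u_j-1,u_j+1]$ over $j\notin\mathcal I$.

The points that are not isolated form runs of $r\ge2$ points with successive gaps below 1. Each run contributes at most $r+1\le3r/2$ to the length of $U$.

For $\vartheta\in[0,1]^{\mathcal I}$, set $h_\vartheta=1$ on $U$ and $h_\vartheta=\frac32\max_{i\in\mathcal I}\vartheta_iB_i$ off $U$, with an empty maximum equal to zero. Since $\int(\frac32B)^2=\frac32$, we have $\int h_\vartheta^2\le3N/2$. Also $\int h_\vartheta B_j=1$ for $j\notin\mathcal I$.

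Fix $j\in\mathcal I$ and consider either half of the support of $B_j$. Apart from endpoints, $U$ meets this half in an outer segment of some length $d\in[0,1]$.

- If $\vartheta_j=1$, the integral of $h_\vartheta B_j$ over the half is at least $\int_0^dx\,dx+\frac32\int_d^1x^2dx=(1+d^2-d^3)/2\ge1/2$.
- If $\vartheta_j=0$ and the neighboring point on that side is isolated, only that neighbor contributes. The integral is at most $\frac32\int_0^1x(1-x)\,dx=1/4$.
- If $\vartheta_j=0$ and the neighbor is absent or not isolated, only $U$ contributes. The integral is at most $1/2$.

So the continuous function $\vartheta\mapsto\int h_\vartheta B_j-1$ is nonpositive on the face $\vartheta_j=0$ and nonnegative on the face $\vartheta_j=1$. By the Poincaré–Miranda theorem, these functions have a common zero. $\square$

Let $w$ be Lebesgue measure on $[0,1]$ or, when $bT$ is even, the uniform law on $\{t/T\}$. Then $\omega=B*w$ is a density supported in $E=[-b/2,1+b/2]$, and $\omega\le1$. In the discrete case, this bound holds because $B$ is a mixture of uniform densities on half-open intervals of length $b/2$, and each such interval contains at most $bT/2$ grid points.

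Take weights $z_j$ at $N$ distinct points of $[0,1]$. Put $S=S(z)$, $\Psi=\sum z_jB_j$ and
$$
\mathscr G(z)=\gamma b\int(\Psi-S\omega)^2 .
$$
By (A.5), $\mathscr G$ is $T\widehat\Omega$ in the location model when $w$ is discrete. It is $\mathscr G_b$ for a finitely supported profile when $w$ is Lebesgue measure.

Let $\Psi_1=\Psi+S(1-\omega)$ on $E$. Since $\int(\Psi-S\omega)=0$,
$$
\gamma b\int_E\Psi_1^2=\mathscr G(z)+\rho S^2 .
$$
For the function $h$ of Lemma A.5, $\int h\Psi_1=S\{1+\int h(1-\omega)\}$, which is at least $|S|$ in absolute value. The Cauchy–Schwarz inequality gives
$$
S^2\le N\big(\mathscr G(z)+\rho S^2\big).
$$
This also holds trivially with $1/\rho$ in place of $N$. Thus (3.1) holds for $z'Az=\mathscr G+\rho S^2$ and $n=1/\rho$, and (3.2) applies with $\nu=1/\rho-1$ and $W=\mathscr G/(1-\rho)$. This proves (i).

Lemma A.1 extends the bound to $\Lambda_0/\sqrt{\mathscr G_b}$ under every profile. Part (ii) follows from (2.1) and the portmanteau argument used for Theorem 3.2(ii). $\square$

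### A.6 Proof of Theorem 3.5

Let $\mathscr G_b^0=\iint K((r-s)/b)\,dX(r)\,dX(s)$ and $\delta_b^2=\iint K((r-s)/b)\,dr\,ds$. Then $\delta_b\to0$, and the triangle inequality gives
$$
\Big|\sqrt{\mathscr G_b}-\sqrt{\mathscr G_b^0}\Big|\le|\Lambda_0|\delta_b. \tag{A.6}
$$

(i) By (A.6), rejection implies $\Lambda_0^2>y_b\mathscr G_b^0$, where $y_b=c(b)^2/(1+c(b)\delta_b)^2\to z_\alpha^2$. For a profile with $N$ support points, (3.3) gives (3.1) with $n=\max\{N,4\}$. Theorem 3.1 and Lemma A.1 yield $\limsup\alpha_b\le\alpha$.

Under $\mu_0$, $\mathscr G_b^0$ has mean one and variance $2\iint K((r-s)/b)^2dr\,ds\to0$. Hence $\liminf\alpha_b\ge\alpha$.

For the Bartlett and Parzen kernels, (3.3) follows from (A.5) and $S=\int h\Psi$, with $h$ from Lemma A.5. For a squared kernel, $K(u_i-u_j)=|a_i^*a_j|^2$ for some unit vectors $a_j$, so the rank argument in Lemma A.4 applies.

(ii) Let $K_0=(K(u_i-u_j))_{i,j\le r}$, $a=\mathbf 1'K_0\mathbf 1/r^2$, $v=\|K_0\|^2/r^2$ and $y=z_\alpha^2$. Let $P_N$ be the probability in Lemma A.2 for $H=I_N\otimes K_0/(Nr)$ and $\sigma=\mathbf 1/\sqrt{Nr}$. Uniformly for $s\le N^{1/10}$, with errors $O(s^3/N^2)$,
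$$
L=s-\frac{vs^2}{2N},\qquad F=s-\frac{as^2}N,\qquad sF'=s-\frac{2as^2}N .
$$
Use $F$ as the variable of integration in (A.2). On this range the integrand is
$$
\psi(F)e^{-L/2}\frac F{sF'}=\psi(F)e^{-F/2}\Big\{1+\frac{aF-(2a-v)F^2/4}N+O(N^{-3/2})\Big\}.
$$
The rest of the integral is nonnegative, and extending the right side to infinity changes its integral by $o(1/N)$.

Let $\varphi$ be the standard normal density. The integrals $\pi^{-1}\int_y^\infty x^j\psi(x)e^{-x/2}dx$ for $j=0,1,2$ equal $\alpha$, $2z_\alpha\varphi(z_\alpha)$ and $2(y+1)z_\alpha\varphi(z_\alpha)$. Therefore
$$
\liminf_NN(P_N-\alpha)\ge\tfrac12z_\alpha\varphi(z_\alpha)\{(y+1)v-2(y-1)a\}>0 .
$$

Fix $N$ with $P_N>\alpha$. Put equal masses at the points $\frac12+bu_i+j\sqrt b$ for $i\le r$ and $j\le N$. As $b\to0$, their kernel matrix converges to $I_N\otimes K_0$. By (A.6) and the portmanteau theorem, $\liminf\alpha_b\ge P_N>\alpha$.

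For the two examples, take $u_i=i\Delta$ and let $r\to\infty$. After division by $r$, the sums in (3.4) converge to $\sum_{j\in\mathbb Z}K(j\Delta)^2$ and $\sum_{j\in\mathbb Z}K(j\Delta)$.

The QS kernel is $3(\sin x-x\cos x)/x^3$ with $x=6\pi u/5$. For $\Delta=5/3$ we have $K(j\Delta)=-3/(4\pi^2j^2)$ when $j\neq0$. The sums are $81/80$ and $3/4$, so (3.4) holds for large $r$ when $z_\alpha^2<67/13$. This covers $\alpha\ge0.024$.

The Daniell kernel is $\sin(\pi u)/(\pi u)$. For $1<\Delta<2$ the sums are $(3\Delta-2)/\Delta^2$ and $1/\Delta$. Their ratio tends to 2 as $\Delta\uparrow2$, so (3.4) can be met at every level. $\square$

### A.7 Proof of Theorem 4.1

We compare $\{V_t\}$ with an independent sequence. Note that $2m<T$, since $v_t$ is defined.

*Step 1: approximation of the covariance.* Let $g$ be a real trigonometric polynomial of degree at most $m$. Put $g_t=g(t/T)$, $\|g\|^2=\sum_{t=1}^Tg_t^2$ and $\eta=2\pi m/T$. Parseval's identity gives
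$$
\|g_{\cdot+k}-g\|\le\eta|k|\,\|g\|,\qquad\|g_{\cdot+k}+g_{\cdot-k}-2g\|\le\eta^2k^2\|g\|. \tag{A.7}
$$
With $r_t=\sum_s\Upsilon_{st}$, we have
$$
g'\Upsilon g=\sum_tr_tg_t^2-\tfrac12\sum_{s,t}\Upsilon_{st}(g_s-g_t)^2 .
$$
Let $g_t^*=\max_{s\ne t}|g_s-g_t|/|s-t|$. The Hardy–Littlewood maximal inequality on $\ell^2$, applied to the first differences of $g$, gives $\|g^*\|\le C\eta\|g\|$. The last double sum is therefore at most $C_1\|g^*\|^2\le C\eta^2\|g\|^2$ in absolute value.

The $r_t$ may be negative, so we smooth them. For an interval $I$,
$$
\sum_{t\in I,\,s\notin I}|\Upsilon_{st}|\le2C_1\sum_{j\ge1}(1+j^2)^{-1}\le3C_1,
$$
and hence $\sum_{t\in I}r_t\ge C_2|I|-4C_1$.

Fix an integer $\ell$ with $2\ell+1\ge16C_1/C_2$. By enlarging $C$, we may assume $T\ge2\ell+1$. Let $d_t$ be the average of $r_{t-\ell},\dots,r_{t+\ell}$, with indices modulo $T$. Each window consists of at most two intervals, so $C_2/2\le d_t\le C_1$.

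Next, use (A.7) in the identity
$$
g_{t+k}^2+g_{t-k}^2-2g_t^2=(g_{t+k}-g_t)^2+(g_{t-k}-g_t)^2+2g_t(g_{t+k}+g_{t-k}-2g_t).
$$
This gives $|\sum_t(d_t-r_t)g_t^2|\le2C_1\ell^2\eta^2\|g\|^2$. Altogether,
$$
(1-\varepsilon)\sum_td_tg_t^2\le g'\Upsilon g\le(1+\varepsilon)\sum_td_tg_t^2,\qquad\varepsilon=C(m/T)^2. \tag{A.8}
$$
We may assume $\varepsilon\le1/2$, since otherwise the claims hold after enlarging $C$.

*Step 2: comparison of rejection probabilities.* Let $P_0$ be the rejection probability when the $V_t$ are independent $\mathscr N(0,d_t)$. The test rejects when a quadratic form in $2m+1$ real Fourier sums is positive. By (A.8), the covariance matrix of these sums lies between $1-\varepsilon$ and $1+\varepsilon$ times its value in the independent model.

Write the form in standard normal coordinates. In the independent model it has eigenvalues $\lambda_0>0$ and $-\lambda_j<0$. By Ostrowski's theorem [Horn and Johnson (2013), Theorem 4.5.9], the eigenvalues in the actual model differ from these by factors in $[1-\varepsilon,1+\varepsilon]$. Since $\log Z_0^2$ has a bounded density, conditioning on the other coordinates gives
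$$
|\mathbb P(|t_{\mathrm F}|>c_m)-P_0|\le C\varepsilon .
$$
Theorem 3.2(i) gives $P_0\le\alpha$, which proves the upper bound.

*Step 3: lower bound.* Normalize the variance of $\widetilde\theta$ to one in the independent model. The form then has trace $1-c_m^2$. Put $\widehat d_k=\sum_td_te^{2\pi ikt/T}/\sum_td_t$. Evaluating the form in the direction of $\widetilde\theta-\theta_0$ and using Parseval's identity,
$$
\lambda_0\ge1-\frac{2c_m^2}{m+1}\sum_{k=1}^m|\widehat d_k|^2\ge1-\frac Cm .
$$
For large $m$ it follows that
$$
\sum_{j\ge1}\lambda_j/\lambda_0=1+(c_m^2-1)/\lambda_0\le z_\alpha^2+C/m .
$$
The function $w\mapsto\mathbb P(Z_0^2>w)$ is convex, so Jensen's inequality gives $P_0\ge\alpha-C/m$. Bounded $m$ is covered by enlarging $C$.

*Step 4: length.* By (A.8), $\mathbb E\widehat s^{\,2}\le(1+\varepsilon)T^{-2}\sum d_t$ and $\mathrm{Var}(\widetilde\theta)\ge(1-\varepsilon)T^{-2}\sum d_t$. The ratio of expected lengths is at most
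$$
\frac{c_m}{z_\alpha}\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}=1+O(m^{-1}+\varepsilon).\qquad\square
$$
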